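# The cost of not knowing the censoring mechanism in nonparametric regression models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Censored data; Coarsening at random; Hellinger distance; Minimax rate; Nonparametric regression

## Abstract

The censoring distribution is routinely ignored in survival regression because it factors out of the likelihood. We ask whether it can be ignored without loss of accuracy when no entropy, smoothness or boundedness condition is imposed on the model. We assume that the laws are dominated, that the data are coarsened at random, and that each subject is fully observed with conditional probability at least $\kappa>0$. There are three main results. (i) For every sequence of complete-data estimators with squared Hellinger risks $\rho_k$, there exists an estimator based on $n$ coarsened records whose risk is at most $c\kappa^{-2}\log(e/\kappa)\max(1,\max_{k\le n}k\rho_k)/n$, simultaneously at every true law and every mechanism. The power of $\kappa$ is optimal. (ii) Under right censoring, a complete-data minimax rate $n^{-a}$, $0<a\le1/2$, becomes at worst $n^{-a(1+a)/(1+2a)}$ in total variation and $n^{-a/(1+2a)}$ in the supremum distance between survival curves. Both exponents are sharp when $\kappa<1$. (iii) For the integrated absolute error and $\kappa<1$, a model can have rate $n^{-1/2}$ with complete data and no uniformly consistent estimator under unknown censoring. The upper bounds are existence results and do not provide practical algorithms.

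## 1. Introduction

Almost every likelihood analysis of survival data begins by discarding the censoring distribution. A typical example is the Bernstein polynomial hazard regression of Osman and Ghosh (2012). They set the censoring hazard aside because it does not affect the maximization, and they study convergence in the Hellinger distance. They also note that practitioners care mostly about survival curves, and their simulations use the integrated absolute error of those curves. Finally, they report that they found no generally applicable censored-data version of cross-validation for choosing the polynomial order.

These points lead to a question that is not tied to any sieve. If a certain accuracy can be reached with complete data, can it still be reached when the data are censored by an unknown mechanism? And is the answer the same for the Hellinger distance as for the survival curve?

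The factorization of the likelihood does not settle this. It holds whenever the data are coarsened at random (Rubin, 1976; Heitjan and Rubin, 1991; Jacobsen and Keiding, 1995; Gill et al., 1997). Yet Robins and Ritov (1997) showed that a mean which is estimable at the rate $n^{-1/2}$ with a known mechanism may not be uniformly estimable without that knowledge.

Positive results have mostly been obtained one model at a time. Examples include spline hazard regression (Kooperberg et al., 1995), adaptive estimation of conditional intensities (Comte et al., 2011), isotonic survival regression (Bladt et al., 2026) and Bayesian estimation of smooth densities with missing values (Chérief-Abdellatif and Näf, 2026). General-purpose survival learners instead estimate the censoring law, or regressions that involve it (Westling et al., 2021; Wolock et al., 2022; Munch and Gerds, 2024).

The main general tool is the metric entropy theory of Le Cam (1973) and Birgé (1983). Robust tests can be built from likelihood ratios alone (Baraud, 2011; Baraud et al., 2017), so Hellinger bounds derived from entropy carry over to coarsened data. However, entropy determines the risk only under further conditions, such as comparability of the Hellinger and Kullback–Leibler losses (Yang and Barron, 1999). In general, one observation can carry an unlimited amount of information, and the risk can be far below the entropy bound. The closest model-free result we know is due to Ben-David et al. (2023). They showed that learnability in total variation survives additive contamination, by running a learner on subsets of the sample and selecting among the outputs. For accuracy $\epsilon$, that method multiplies the sample size by about $\epsilon^{-2}$, so it does not preserve rates.

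In this paper we answer both questions for dominated laws that are coarsened at random, with complete-observation probability bounded below. In squared Hellinger loss, every complete-data risk bound that decreases no faster than $1/n$ can be matched up to a constant. This holds at all true laws at once, so it covers adaptive rates and oracle inequalities as well as minimax rates. For weaker losses the statement is false. Table 1 gives the exact worst case under right censoring.

**Table 1.** Worst minimax rate under unknown right censoring, among models with complete-data rate $O(n^{-a})$, for $0<a\le1/2$ and fixed $0<\kappa<1$. With known censoring the rate remains $O(n^{-a})$ in every row.

| Distance | Worst rate | Case $a=1/2$ |
|---|---|---|
| Hellinger (root mean square) | $n^{-a}$ | $n^{-1/2}$ |
| Total variation | $n^{-a(1+a)/(1+2a)}$ | $n^{-3/8}$ |
| Supremum between survival curves | $n^{-a/(1+2a)}$ | $n^{-1/4}$ |
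| Integrated absolute error | no uniform consistency | no uniform consistency |

Section 2 describes the setting. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Regression models with coarsened observations

Let $Z$ be a covariate that is always observed, and let $T\in\mathcal T$ be a response. For each subject we see a *record* $W=(Z,O)$. The outcome $O$ lies in a disjoint union $\mathcal T\sqcup\mathcal A$. Either $O=T$, and the record is *complete*, or $O\in\mathcal A$. All spaces are standard Borel and subjects are i.i.d. The conditional law $G_z(do\mid t)$ of $O$ given $(Z,T)=(z,t)$ is called the *mechanism*. We assume the following.

**(I)** The law $Q$ of $Z$ is dominated by a fixed $\sigma$-finite measure. Given $Z=z$, the response has a density $f_z$ with respect to a fixed $\sigma$-finite measure $\mu$.

**(II)** For all $t$ and $z$, $G_z(do\mid t)=g(o,z)\,G_0(do\mid t)$. Here $g$ is an unknown measurable function and $G_0$ is a known reference mechanism with $G_0(\{t\}\mid t)>0$.

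**(III)** For all $t$ and $z$, $\pi_z(t):=G_z(\{t\}\mid t)\ge\kappa$.

Condition (II) is coarsening at random in the form of Jacobsen and Keiding (1995), and (III) is the usual positivity condition. We write $P=(Q,f)$ for the complete-data law and $\mathcal G_\kappa$ for the set of all mechanisms satisfying (II) and (III). A *model* $\mathcal M$ is any set of laws satisfying (I). The covariate law need not be known.

### 2.1. Right-censored data

Let $\tau$ be the end of the study and $\mathcal T=(0,\tau]\cup\{\infty\}$, where $\infty$ stands for survival beyond $\tau$. Let $\mu$ be Lebesgue measure plus a unit mass at $\infty$. The censoring time $C$ is independent of $T$ given $Z$. Its conditional law consists of an arbitrary density on $(0,\tau)$ and an atom of mass at least $\kappa$ at $\tau$.

The record is complete if $T\le C$ or $C=\tau$. Otherwise it reports censoring at time $C$. Condition (II) holds with $G_0$ given by the equal mixture of the uniform law on $(0,\tau)$ and the point mass at $\tau$. Throughout, "right-censored data" refers to this setting.

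### 2.2. Missing data

Let $\mathcal T=\mathbb R^d$, and let $G_0$ delete a uniformly chosen subset of the coordinates. Then (II) says that the probability of each missingness pattern depends only on $Z$ and on the coordinates observed under that pattern. This includes nonmonotone missingness at random, and dropout that depends on earlier measurements.

### 2.3. Losses and risks

For densities $f,f'$ define
$$L_H(f,f')=\int(\sqrt f-\sqrt{f'})^2\,d\mu,\qquad L_V(f,f')=\int|f-f'|\,d\mu .$$
For right-censored data, with survival functions $S,S'$, also define
$$L_K(f,f')=\sup_{t\le\tau}|S(t)-S'(t)|,\qquad L_I(f,f')=\int_0^\tau|S(t)-S'(t)|\,dt .$$
The squared Hellinger distance between the corresponding laws of $O$ lies between $\kappa L_H$ and $L_H$.

An estimator is a measurable, possibly randomized, map from a sample and a covariate value $z$ to a density $\hat f_z$. Its risk is $E\,L(\hat f_Z,f_Z)$, where $Z\sim Q$ is independent of the sample. Let $R_n(\mathcal M,L)$ be the minimax risk over $\mathcal M$ with $n$ complete observations $(Z_i,T_i)$. Let $R_n^\kappa(\mathcal M,L)$ be the minimax risk over $\mathcal M\times\mathcal G_\kappa$ with $n$ records. The absence of coarsening is a member of $\mathcal G_\kappa$, so $R_n\le R_n^\kappa$.

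**Remark 1.** If the mechanism is known, keep each complete record with probability $\kappa/\pi_Z(T)$ and discard the rest. This gives an i.i.d. sample from $P$ of size $\mathrm{Bin}(n,\kappa)$. Polynomial rates are then preserved in all four losses. Any change of rate below is therefore caused by not knowing the mechanism.

## 3. Finite-sample and asymptotic properties

The letter $c$ denotes positive absolute constants that may change from line to line. For each $k\ge1$, let $\tilde f_k$ be any estimator based on $k$ complete observations, and let $\rho_k(P)$ be its $L_H$-risk at $P$. Put
$$A_n(P)=\max\Big\{1,\ \max_{1\le k\le n}k\,\rho_k(P)\Big\}.$$

**Theorem 1 (Transfer of Hellinger risk).** *Suppose that conditions (I)–(III) hold. For every sequence $(\tilde f_k)$ and every $n$, there is an estimator $\hat f$ based on $n$ records such that*
$$E\,L_H(\hat f_Z,f_Z)\le\frac{c\log(e/\kappa)}{\kappa^{2}}\,\frac{A_n(P)}{n}\qquad\text{for every }P\text{ and every }G\in\mathcal G_\kappa.\tag{1}$$
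*The estimator may depend on $\kappa$, but not on $P$ or $G$. If $\kappa^{-2}$ is replaced by $\kappa^{-3}$, a single estimator works for all $\kappa\in(0,1]$.*

Choosing $\tilde f_k$ with maximal risk at most $R_k(\mathcal M,L_H)+1/k$ gives the following.

**Corollary 1.** *Under (I)–(III), every model satisfies*
$$R_n(\mathcal M,L_H)\le R_n^\kappa(\mathcal M,L_H)\le\frac{c\log(e/\kappa)}{\kappa^2n}\max\Big\{1,\max_{k\le n}kR_k(\mathcal M,L_H)\Big\}.$$
*In particular, $R_n\to0$ if and only if $R_n^\kappa\to0$. If $R_n\asymp r_n$ with $nr_n$ positive and nondecreasing, then $R_n^\kappa\asymp r_n$.*

With a known mechanism, Remark 1 gives (1) with the factor $2/\kappa$. The additional power of $\kappa$ cannot be avoided.

**Theorem 2 (Dependence on $\kappa$).** *For right-censored data, $\kappa\le1/4$ and $n\ge\kappa^{-2}$, there is a model with $R_k(\mathcal M,L_H)\le5/k$ for all $k\ge1$ and $R_n^\kappa(\mathcal M,L_H)\ge c/(\kappa^2n)$.*

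For the weaker losses the rate itself can change. Put
$$a_V=\frac{a(1+a)}{1+2a},\qquad a_K=\frac{a}{1+2a}.$$

**Theorem 3 (Rates of convergence).** *Consider right-censored data with fixed $\kappa>0$, and let $0<a\le1/2$. For every model $\mathcal M$:*

*(a) if $R_n(\mathcal M,L_V)=O(n^{-a})$, then $R_n^\kappa(\mathcal M,L_V)=O(n^{-a_V})$;*

*(b) if $R_n(\mathcal M,L_K)=O(n^{-a})$, then $R_n^\kappa(\mathcal M,L_K)=O(n^{-a_K})$.*

**Theorem 4 (Sharpness).** *Consider right-censored data with $0<\kappa<1$ and $Z$ uniform on $[0,1]$, and let $0<a\le1/2$. Each of the following holds for some model $\mathcal M$ that does not depend on $n$:*

*(a) $R_n(\mathcal M,L_V)=O(n^{-a})$ and $R_n^\kappa(\mathcal M,L_V)\asymp n^{-a_V}$;*

*(b) $R_n(\mathcal M,L_K)=O(n^{-a})$ and $R_n^\kappa(\mathcal M,L_K)\asymp n^{-a_K}$;*

*(c) $R_n(\mathcal M,L_I)=O(n^{-1/2})$ and $\inf_nR_n^\kappa(\mathcal M,L_I)>0$.*

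The proof of Theorem 1 rests on one observation. An unknown mechanism distorts likelihood ratios of complete records by at most a factor $1/\kappa$. Information carried by large ratios therefore survives coarsening. Information carried by moderate ratios can be destroyed, but its amount is bounded by the current Hellinger uncertainty about $f$. The better $f$ is already known, the less the mechanism can hide. We turn this into a contracting recursion for Bayes risks, by measuring information about an auxiliary Gaussian observation of $\sqrt f$. A minimax theorem then removes the prior.

## 4. Examples

### 4.1. Adaptive estimation

Suppose that a complete-data procedure satisfies an oracle inequality
$$\rho_k(P)\le\inf_m\{b_m(P)+D_m/k\}\qquad\text{for all }k,$$
with $b_m\ge0$ and $D_m\ge1$. Then $A_n(P)/n\le\inf_m\{b_m(P)+D_m/n\}$. By Theorem 1, the same inequality is attainable from coarsened data, up to the factor in (1), whatever method was used to obtain it.

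The index $m$ may be the order of a Bernstein sieve. Thus any Hellinger guarantee of this form that cross-validation achieves without censoring is also achievable with censoring.

### 4.2. Models that are not totally bounded

The log-concave densities on $\mathbb R^2$ have infinite Hellinger covering numbers, but they can be estimated with $L_H$-risk $O(n^{-2/3}\log n)$ (Kim and Samworth, 2016). The same bound therefore holds uniformly over the missing-data mechanisms of Section 2.2 that satisfy (III).

The constant in (1) does not depend on the model, so dependence on dimension is also preserved. For the family of all nondegenerate normal laws on $\mathbb R^d$, the standard bound $cd^2/n$ transfers with no restriction on the mean or the covariance matrix.

### 4.3. Why survival curves behave differently

The models in Theorem 4(a) and (b) are built from densities
$$f_z(t)=1+\delta\,\omega(z)\varphi_0(t)+\tfrac12\,\omega(z)u(z)\varphi_j(t),\tag{2}$$
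where $\omega$ and $u$ take the values $\pm1$. The second term moves the survival curve. The third is negligible in the loss under study, but it reveals $\omega$ quickly because $u=1$ more often than not. Censoring that depends on $u(z)$ can cancel this imbalance exactly, and $\omega$ must then be learned from the weak second term. In Hellinger loss a term this informative is not negligible, so the construction does not conflict with Theorem 1.

## 5. Conclusions and discussions

Under domination, coarsening at random and positivity, ignorance of the mechanism does not change Hellinger rates, in the sense of Theorem 1. This supports the common practice of leaving the censoring distribution unmodeled. The support depends on the loss, however. For survival curves under right censoring, ignorance can reduce the rate from $n^{-1/2}$ to $n^{-1/4}$ or rule out uniform consistency.

Several limitations remain. The estimators in Theorems 1 and 3(a) come from a minimax theorem, and the one in Theorem 3(b) requires an exponential search. We make no claim that maximum likelihood attains these bounds. The models in Theorems 2 and 4 are constructed worst cases, so they do not show that familiar smooth models suffer the same losses. Lastly, we do not know whether the factor $\log(e/\kappa)$ in (1) is necessary.

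## Appendix A

We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. With no observations, $\tilde f_0$ is a fixed density, whose risk in $L_H$, $L_V$ or $L_K$ is at most 2. We use the bound
$$E(N+1)^{-b}\le(\lambda n)^{-b},\qquad N\sim\mathrm{Bin}(n,\lambda),\quad0<b\le1,\tag{A.1}$$
which follows from $E(N+1)^{-1}\le1/(\lambda n)$ and Jensen's inequality.

### A.1. Selection from a list

The selection rule below follows the method of $\rho$-estimation (Baraud et al., 2017). The Hellinger statistic is that of Suresh (2021), and the total variation statistic adapts the Scheffé test (Devroye and Lugosi, 2001).

**Lemma 1.** *Let $L=L_H$ and $\gamma=1$, or let the data be right-censored, $L\in\{L_V,L_K\}$ and $\gamma=1/2$. Suppose that a possibly randomized rule produces conditional densities $f^1,f^2,\dots$ from an auxiliary sample and $n$ covariate values. Apply it to independent draws $Z_1,\dots,Z_n$ from $Q$, and put $\bar L(f,f')=n^{-1}\sum_iL(f_{Z_i},f'_{Z_i})$. Then there is an estimator, based on the auxiliary sample and $n$ further records, whose risk at every $P$ and every $G\in\mathcal G_\kappa$ is at most*
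$$\frac c\kappa\,E\inf_j\Big[\bar L(f,f^j)+\Big(\frac{1+\log j}{n}\Big)^{\gamma}\Big].$$
*For $L_H$, the estimator does not use $\kappa$.*

**Proof.** Take records $(Z_i,O_i)$, $i\le n$, and erase each $O_i$ according to an independent fair coin. The resulting mechanism satisfies (II) with a correspondingly erased reference mechanism, and (III) with $\kappa'=\kappa/2$. For censored data, erasure means $C=0$.

Condition on the covariates and the list. Let $d=\bar L^{1/2}$ for $L_H$ and $d=\bar L$ otherwise. We first construct statistics $\Psi_{jl}=-\Psi_{lj}$ with
$$\log Ee^{\Psi_{jl}}\le n\{d^2(f,f^j)-\alpha\,d^2(f^j,f^l)\},\tag{A.2}$$
where $\alpha=\kappa'/128$ for $L_H$ and $\alpha=\kappa'^2/64$ otherwise. We work with one subject at a time and suppress $z$.

*Hellinger loss.* Let $p_0,p,q$ be the densities of the outcome under $f,f^j,f^l$ and the true mechanism. Put $\psi=(q-p)/(q+p)$, with $0/0=0$. By (II) the factor $g$ cancels, so $\psi$ can be computed from the reference mechanism. Let
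$$\Delta=\int\psi^2(p+q),\qquad \epsilon^2=\int(\sqrt{p_0}-\sqrt p)^2.$$
Then $\int\psi p=-\Delta/2$, $\|\psi\sqrt p\|_2\le\sqrt\Delta$ and $\|\psi\sqrt{p_0}\|_2\le\sqrt\Delta+\epsilon$. By the Cauchy–Schwarz inequality,
$$E\psi\le-\Delta/2+\epsilon(2\sqrt\Delta+\epsilon)\le-\Delta/4+5\epsilon^2,\qquad E\psi^2\le2\Delta+2\epsilon^2 .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\log Ee^{\psi/16}\le\epsilon^2-\Delta/128$. Data processing gives $\epsilon^2\le L_H(f,f^j)$. Restriction to complete records gives $\Delta\ge\int(\sqrt p-\sqrt q)^2\ge\kappa'L_H(f^j,f^l)$. Hence $\Psi_{jl}=\sum_i\psi_i/16$ satisfies (A.2).

*The other two losses.* Put $\bar f=(f^j+f^l)/2$, with survival function $\bar S$, and $D=S^l-S^j$. For a statistic $\psi$, let $m_x(f')$ be its mean when $C=x$ and $T$ has density $f'$. We need an antisymmetric $\psi$ with $|\psi|\le2$ such that, for all $x\in[0,\tau]$,
$$m_x(f^j)\le0,\qquad m_\tau(f^j)=-\tfrac12L(f^j,f^l),\qquad|m_x(f)-m_x(f^j)|\le2L(f,f^j).\tag{A.3}$$

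For $L_V$, let $\sigma=\operatorname{sign}(f^l-f^j)$. Let $\bar\sigma(x)$ be the mean of $\sigma(T)$ given $T>x$ under $\bar f$, taken as zero if $\bar S(x)=0$. Set $\psi=\sigma(T)-\bar\sigma(0)$ for a complete record, and $\psi=\bar\sigma(x)-\bar\sigma(0)$ for a record censored at $x$. The map $m_x$ is affine and vanishes at $\bar f$. For $x<\tau$, therefore,
$$-2m_x(f^j)=\int_0^x|f^l-f^j|+\bar\sigma(x)D(x)\ge0,$$
because $|D(x)|\le\int_0^x|f^l-f^j|$. The other two parts of (A.3) are immediate.

For $L_K$, take $\psi=0$ if $D\equiv0$. Otherwise let $t_2$ be the first maximizer of the continuous function $|D|$, and let $t_1$ be the last zero of $D$ before $t_2$. Note that $\bar S(t_2)>0$. Set
$$\psi=\operatorname{sign}\{D(t_2)\}\,\bar S(t_2)\Big\{\frac{1(T>t_2\wedge C)}{\bar S(t_2\wedge C)}-\frac{1(T>t_1\wedge C)}{\bar S(t_1\wedge C)}\Big\}.$$
This is a function of the record, and $|\psi|\le1$. We have $m_x(f^j)=0$ for $x\le t_1$. For $x>t_1$,
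$$m_x(f^j)=-\frac{\bar S(t_2)\,|D(t_2\wedge x)|}{2\bar S(t_2\wedge x)}.$$
The last part of (A.3) holds because $\bar S$ is nonincreasing.

In both cases, averaging (A.3) over $C$ gives $E\psi\le2L(f,f^j)-\kappa'L(f^j,f^l)/2$. Put $\Psi_{jl}=y\sum_i\psi_i$ with $y=\kappa'd(f^j,f^l)/8$. Hoeffding's lemma gives
$$n^{-1}\log Ee^{\Psi_{jl}}\le2y\,d(f,f^j)-4y^2+2y^2\le d^2(f,f^j)-y^2,$$
which is (A.2).

*Selection.* Let $w_j=\log\{j(j+1)\}$ and $V_j=w_j+\sup_l(\Psi_{jl}-w_l)\ge0$. Let $\hat\jmath$ be the first index with $V_{\hat\jmath}\le\inf_jV_j+1$. Fix $j$ and put
$$\Xi=\sup_l\{\Psi_{jl}+\alpha n\,d^2(f^j,f^l)-w_l\}.$$
Since $\sum_le^{-w_l}=1$, (A.2) gives $E\,\Xi\le\log Ee^{\Xi}\le n\,d^2(f,f^j)$. Also $V_j\le w_j+\Xi$, and for every $l$,
$$V_l\ge w_l-\Psi_{jl}-w_j\ge\alpha n\,d^2(f^j,f^l)-\Xi-w_j .$$
Thus $\alpha n\,d^2(f^j,f^{\hat\jmath})\le2(w_j+\Xi)+1$, and the triangle inequality yields
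$$E\,d^2(f,f^{\hat\jmath})\le\frac c\alpha\Big\{d^2(f,f^j)+\frac{1+\log j}n\Big\}.$$
Take square roots when $\gamma=1/2$, minimize over $j$, and remove the conditioning. This gives the stated bound for $E\bar L(f,f^{\hat\jmath})$.

*A new covariate value.* Given $z$, choose $i$ uniformly and replace the $i$th record by $z$ with an erased outcome. Run the rule and the procedure above, and report $f^{\hat\jmath}_z$. The risk of this estimator is
$$n^{-1}\sum_iE\{L(f_{Z_i},f^{\hat\jmath}_{Z_i})\mid O_i\text{ erased}\}\le2E\bar L(f,f^{\hat\jmath}).\qquad\square$$

### A.2. Comparison of Bayes risks

Both $L_H$ and $L_V$ have the form $\|\Phi f-\Phi f'\|^2$, where $\Phi$ maps densities to unit vectors of a separable Hilbert space. For $L_H$ take $\Phi f=\sqrt f$. For $L_V$ take the indicator of $\{(t,y):0<y<f(t)\}$ in $L^2(\mu\otimes dy)$.

A *prior* is a finitely supported distribution of $\theta=(P,G)$ with $G\in\mathcal G_\kappa$. It may make $P$ and $G$ dependent. All mutual informations below are then bounded by the entropy of $\theta$. Define the Bayes risk
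$$B_n(L)=E\big\|\Phi f_Z-E(\Phi f_Z\mid W_1,\dots,W_n,Z)\big\|^2 .$$
It is nonincreasing in $n$, at most 1, and at most the prior average of the risk of any estimator based on $n$ records.

**Lemma 2 (Haussler and Opper, 1997).** *Let $\theta$ have a finitely supported law $\Pi$, and let $U=x_\theta+\xi$, where $x_\theta$ lies in a separable Hilbert space and $\xi$ is independent Gaussian white noise. For every fixed $x$,*
$$-E\log\sum_{\theta'}\Pi(\theta')e^{-\|x_\theta-x_{\theta'}\|^2/8}\le I(U;\theta)\le\tfrac12E\|x_\theta-x\|^2 .$$

**Proof.** The right side is the average Kullback–Leibler divergence from the law of $x+\xi$, which bounds the mutual information. For the left side, let $p_\theta$ be the density of $U$ given $\theta$, and put $\bar p=\sum\Pi(\theta')p_{\theta'}$ and $r=\sum\Pi(\theta')\sqrt{p_{\theta'}}$. The divergence of the posterior $\Pi p_\theta/\bar p$ from the distribution $\Pi\sqrt{p_\theta}/r$ is nonnegative. Averaging this over $U$ gives $I(U;\theta)\ge-E\log\{r(U)/\sqrt{p_\theta(U)}\}$. Now apply Jensen's inequality given $\theta$, and use $\int\sqrt{p_\theta p_{\theta'}}=e^{-\|x_\theta-x_{\theta'}\|^2/8}$. $\square$

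The next lemma is the main step. Put $\Lambda=4+2\log(1/\kappa)$.

**Lemma 3.** *Fix a prior. Let $(Z,T,O)$ belong to a new subject who is independent of a pair $(U,Y)$ given $\theta$, and suppose that $Y$ includes $n$ records. Then*
$$I(U;Z,T\mid Y)\le\frac2\kappa\,I(U;Z,O\mid Y)+2\Lambda B_n(L_H).$$

**Proof.** Let $u(t)$ and $v(t)$ be the conditional means of $f_Z(t)$ given $(U,Y,Z)$ and given $(Y,Z)$, respectively. Define $u'$ and $v'$ in the same way from $\pi_Z(t)f_Z(t)$. By (III), $u'\ge\kappa u$ and $v'\le v$.

Let $\phi(u,v)=u\log(u/v)-u+v\ge0$. Then
$$I(U;T\mid Y,Z)=E\!\int\phi(u,v)\,d\mu,\qquad I(U;O\mid Y,Z)\ge E\!\int\phi(u',v')\,d\mu,$$
where the inequality omits the nonnegative contribution of incomplete records.

Where $u/v>e^2/\kappa^2$, we have
$$\phi(u',v')\ge u'\Big(\log\frac{u'}{v'}-1\Big)\ge\frac\kappa2\,u\log\frac uv\ge\frac\kappa2\,\phi(u,v).$$
Elsewhere we use the elementary inequality $\phi(u,v)\le\{2+\log_+(u/v)\}(\sqrt u-\sqrt v)^2$ (cf. Birgé and Massart, 1998). With $u/v=x^2$, it reads $\log x\le(x-1)(3x-1)/(4x-2)$ for $x\ge1$, and $\log x\le(x-1)(3x-1)/(2x^2)$ for $x\le1$. Both are equalities at $x=1$ and follow by differentiation. Together, the two cases give
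$$\phi(u,v)\le\frac2\kappa\phi(u',v')+\Lambda(\sqrt u-\sqrt v)^2 .$$

Let $r=E(\sqrt{f_Z}\mid Y,Z)$. Jensen's inequality gives $\sqrt v\ge r$ and $E(\sqrt u\mid Y,Z)\ge r$. Hence
$$E\!\int(\sqrt u-\sqrt v)^2d\mu\le2-2E\|r\|^2=2E\|\sqrt{f_Z}-r\|^2\le2B_n(L_H).$$
Add $I(U;Z\mid Y)$ and use the chain rule and $2/\kappa\ge1$. $\square$

We now exchange observations one at a time, as in the tensorization of the "less noisy" order of channels (see Polyanskiy and Wu, 2017).

**Lemma 4.** *Let $L=L_H$, or let $L=L_V$ with right-censored data, and let $\gamma$ be as in Lemma 1. Let $\rho_k(P)$ be the $L$-risks of complete-data estimators $\tilde f_k$. For any prior, $n\ge1$, $s>0$ and $0<\lambda\le\kappa/2$, put*
$$J=\frac{sn}2E\rho_N(P)+2\Lambda\lambda nB_n(L_H),$$
*where $N\sim\mathrm{Bin}(n,\lambda)$ is independent of $\theta$. Then*
$$B_{3n}(L)\le\frac c\kappa\Big\{\frac J{sn}+\Big(\frac{1+J}n\Big)^\gamma\Big\}.$$

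**Proof.** Given $\theta$, generate the following independently:

- $Y_0$, consisting of $n$ records and $n$ further covariates $Z_1,\dots,Z_n$;
- $\mathbf W=(W_1,\dots,W_n)$, a second set of $n$ records;
- $\mathbf X=(X_1,\dots,X_n)$, where each $X_i$ is a new complete observation with probability $\lambda$ and is blank otherwise.

Let $U=x_\theta+\xi$, where $x_\theta=\sqrt s\,(\Phi f_{Z_1},\dots,\Phi f_{Z_n})$ and $\xi$ is white noise. Then $\|x_\theta-x_{\theta'}\|^2=sn\bar L(f,f')$. The variables $U$ and $\mathbf X$ are used only in the analysis.

*Step 1: exchanging the samples.* Put $Y_i=(Y_0,X_1,\dots,X_{i-1},W_{i+1},\dots,W_n)$. Blanks occur independently of everything else, so $I(U;X_i\mid Y_i)=\lambda I(U;Z,T\mid Y_i)$. Since $2\lambda/\kappa\le1$, Lemma 3 gives
$$I(U;X_i\mid Y_i)-I(U;W_i\mid Y_i)\le2\Lambda\lambda B_n(L_H).$$
By the chain rule, the left sides sum to $I(U;\mathbf X\mid Y_0)-I(U;\mathbf W\mid Y_0)$.

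Each sample $\mathbf S\in\{\mathbf X,\mathbf W\}$ is independent of $U$ given $(\theta,Y_0)$. Hence $I(U;\theta\mid Y_0,\mathbf S)=I(U;\theta\mid Y_0)-I(U;\mathbf S\mid Y_0)$, and
$$I(U;\theta\mid Y_0,\mathbf W)\le I(U;\theta\mid Y_0,\mathbf X)+2\Lambda\lambda nB_n(L_H).$$
Apply the upper bound of Lemma 2 conditionally on $(Y_0,\mathbf X)$, with $x$ obtained from $\tilde f_N$ computed on the nonblank $X_i$. The first term on the right is then at most $snE\rho_N(P)/2$. Writing $Y=(Y_0,\mathbf W)$, we conclude that $I(U;\theta\mid Y)\le J$.

*Step 2: a list from the posterior.* Draw $f^1,f^2,\dots$ independently from the posterior distribution of $f$ given $Y$. Put $b_j=sn\bar L(f,f^j)/8$ and $\beta=E(e^{-b_1}\mid\theta,Y)$. The lower bound of Lemma 2, applied conditionally on $Y$, gives $E\log(1/\beta)\le J$.

For the analysis, accept each index $j$ independently with probability $e^{-b_j}$, and let $j^*$ be the first accepted index. Then
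$$E(j^*\mid\theta,Y)=E(e^{b_{j^*}}\mid\theta,Y)=1/\beta .$$
By Jensen's inequality, $E\log j^*\le J$ and $E\bar L(f,f^{j^*})\le8J/(sn)$.

*Step 3: selection.* The list is computed from $2n$ records and $n$ covariate values. Lemma 1 therefore gives an estimator based on $3n$ records. Average its risk bound over the prior, bound the infimum by the value at $j^*$, and use the concavity of $x^\gamma$. $\square$

**Lemma 5.** *Let $L\in\{L_H,L_V\}$, let $\Theta$ be a set of pairs $\theta=(P,G)$, and let $b$ be a bounded function on $\Theta$. If $B_n(L)\le E\,b(\theta)$ for every prior on $\Theta$, then some estimator has risk at most $4b(\theta)+1/n$ at every $\theta\in\Theta$.*

**Proof.** By (I) and (II), one probability measure $\nu$ dominates all laws of $(W_1,\dots,W_n,Z)$. Let $\mathcal C$ be the set of Hilbert-valued functions $\chi\in L^2(\nu)$ with $\|\chi\|\le1$ almost everywhere. This set is convex and weakly compact. The function
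$$F(\chi,\theta)=E_\theta\|\chi-\Phi f_Z\|^2-b(\theta)$$
is convex in $\chi$, and it is norm continuous on $\mathcal C$ by bounded convergence. It is therefore weakly lower semicontinuous.

The minimax theorem of Fan (1953) applies to a function that is convex and lower semicontinuous on a compact convex set in one argument, and affine on a convex set in the other. It gives
$$\min_{\chi\in\mathcal C}\sup_\theta F(\chi,\theta)=\sup_{\text{priors}}\min_{\chi\in\mathcal C}EF(\chi,\theta)=\sup_{\text{priors}}\{B_n(L)-E\,b(\theta)\}\le0 .$$
Take a minimizer $\chi$. Let $\hat f$ be the first member of a countable dense set of densities with $\|\Phi\hat f-\chi\|^2\le\inf_{f'}\|\Phi f'-\chi\|^2+1/(2n)$. Then $L(\hat f_Z,f_Z)\le4\|\chi-\Phi f_Z\|^2+1/n$. $\square$

### A.3. Upper bounds

**Proof of Theorem 1 (Transfer of Hellinger risk).** Fix a prior, and write $B_n=B_n(L_H)$ and $\bar A_n=EA_n(P)$. Lemma 4 with $s=1$ gives an absolute constant $c_0\ge1$ such that
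$$B_{3n}\le\frac{c_0}\kappa\Big\{E\rho_N(P)+\Lambda\lambda B_n+\frac1n\Big\}.$$
For $0\le k\le n$ we have $\rho_k(P)\le2A_n(P)/(k+1)$. By (A.1), $E\rho_N(P)\le2\bar A_n/(\lambda n)$. Choosing $\lambda=\kappa/(10c_0\Lambda)$ gives
$$nB_{3n}\le\frac{3c_0}{\kappa\lambda}\bar A_n+\frac1{10}nB_n .$$
For $m\ge3$, let $n=\lfloor m/3\rfloor$, so that $3n\le m\le5n$. Then
$$mB_m\le\frac{15c_0}{\kappa\lambda}\bar A_m+\frac12nB_n .$$
The sequence $\bar A_m$ is nondecreasing and at least 1, and $mB_m\le2$ for $m\le2$. Induction therefore yields
$$mB_m\le300c_0^2\Lambda\kappa^{-2}\bar A_m\qquad\text{for all }m\ge1.\tag{A.4}$$
This holds for every prior, so Lemma 5 gives (1).

For the last assertion we may assume $n\ge2$. On the first half of the sample, let $f^j$ be the estimator just obtained for the positivity level $2^{1-j}$. Select among these with Lemma 1 on the second half, which does not require $\kappa$. Comparison with the index $j$ for which $\kappa/2<2^{1-j}\le\kappa$ gives (1) with one more factor $c/\kappa$. $\square$

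**Proof of Theorem 3 (Rates of convergence).** Implied constants may depend on $\kappa$, $a$ and the constant in the assumed rate. Choose complete-data estimators with $\rho_k(P)\lesssim(k+1)^{-a}$ uniformly on $\mathcal M$.

(a) Since $L_H\le L_V$, (A.4) gives $B_n(L_H)\lesssim n^{-a}$ for all priors on $\mathcal M\times\mathcal G_\kappa$. Put $\epsilon=n^{-a_V}$, and apply Lemma 4 to $L_V$ with
$$s=\epsilon,\qquad\lambda n=\frac\kappa2\,n^{(1+a)/(1+2a)} .$$
By (A.1), $E\rho_N(P)\lesssim\epsilon$. Moreover,
$$\lambda n\cdot n^{-a}\le n^{(1-2a^2)/(1+2a)}=n\epsilon^2,\qquad n\epsilon^2\ge1.$$
Thus $J\lesssim n\epsilon^2$ and $B_{3n}(L_V)\lesssim\epsilon$. Lemma 5 and the monotonicity of the minimax risk finish the proof.

(b) Here we use the subset method of Ben-David et al. (2023). Take $m=\lceil n^{1/(1+2a)}\rceil$ records, and apply the complete-data estimators to every subset of the complete ones. This gives at most $2^m$ candidates, which we repeat to form a sequence. One of the subsets is the thinned sample of Remark 1. By (A.1), its candidate has risk $O(m^{-a})$. Lemma 1 with $n$ further records gives risk $O(m^{-a}+\sqrt{m/n})=O(n^{-a_K})$. $\square$

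### A.4. Lower bounds

We rescale time so that $\tau=3$, and take $Z$ uniform on $[0,1]$. We use the standard reduction from estimation to testing, Fano's inequality and the Varshamov–Gilbert bound (Tsybakov, 2009, Chap. 2), together with two devices.

*Hidden types*, as in Robins and Ritov (1997). Divide $[0,1]$ into $B$ equal subintervals and give each an independent random type, which determines its event and censoring laws. For fixed $n$, the probability that two covariates share a subinterval tends to zero as $B\to\infty$. The law of the sample, averaged over the types, therefore converges in total variation to that of $n$ i.i.d. records from the type-averaged law. This remains true after conditioning the types on an event whose probability tends to one.

*Tags*, as in Ben-David et al. (2023). Suppose that countably many conditional densities put no mass on $(2,3)$. Assign them disjoint subintervals of $(2,3)$. Tagging $f$ with weight $\eta$ means replacing it by the mixture $f^\#$ that gives weight $1-\eta$ to $f$ and weight $\eta$ to the uniform law on its own subinterval. One observed event in $(2,3)$ then identifies $f^\#$.

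**Lemma 6.** *Let $L\in\{L_V,L_K,L_I\}$, $0<a\le1/2$ and $n_j=2^j$. Let $\mathcal M_j$, $j\ge j_0$, be finite models with no mass on $(2,3)$. Suppose that for each $k$ one complete-data estimator has risk $O(k^{-a}+n_j^{-a})$ on $\mathcal M_j$, uniformly in $j$ and $k$. Let $\mathcal M$ be the union of the $\mathcal M_j$, tagged with weights $\eta_j=1/(2n_j)$. Then $R_k(\mathcal M,L)=O(k^{-a})$ and*
$$R^\kappa_{n_j}(\mathcal M,L)\ge\tfrac12\{R^\kappa_{n_j}(\mathcal M_j,L)-3\eta_j\}.$$

**Proof.** We have $L(f_z,f_z^\#)\le3\eta_j$. With complete data, report the identified density if a tag is seen, and use the given estimator otherwise. The risk is $O\{e^{-k\eta_j}(k^{-a}+n_j^{-a})\}=O(k^{-a})$. For the lower bound, with probability at least $1/2$ none of the $n_j$ subjects is tagged. Conditionally on this event, the records come from the untagged law. $\square$

**Proof of Theorem 4(a) and (b) (Sharpness).** Put $\ell_j=2^{-\lfloor aj\rfloor}$ in case (a), and $\ell_j=1$ in case (b). Define
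$$m_j=(n_j/\ell_j)^{1/(1+2a)},\qquad\delta_j=m_j^{-a},\qquad D_j=\lceil50n_j\delta_j^2\rceil .$$
Then $n_j\delta_j^2=m_j\ell_j$ and $\ell_j\ge m_j^{-2/3}$. Also $\delta_j\asymp n_j^{-a_V}$ in case (a), and $\delta_j=n_j^{-a_K}$ in case (b). Take $j_0\ge1$ so large that $\delta_j\le1/2$ and $n_j\delta_j^2\ge1$ for $j\ge j_0$.

For $j\ge0$, let $\varphi_j$ alternate between $1$ and $-1$ on consecutive intervals of length $2^{-j-1}$ in $(1,1+\ell_j]$, and vanish elsewhere. These functions are orthogonal and integrate to zero. The primitive of $\varphi_j$ is bounded by $2^{-j-1}$.

Divide $[0,1]$ into $D_j$ equal cells. Choose a set $\Omega_j$ of at least $2^{D_j/8}$ sign functions, constant on cells, any two of which differ on at least $D_j/8$ cells. Refine the cells into $B_j$ equal subintervals in all, with $B_j$ to be chosen large, and put $b=(1-\kappa)/(1+\kappa)$. The model $\mathcal M_j$ consists of the densities (2) on $(1,2]$ with $\delta=\delta_j$ and $\omega\in\Omega_j$. The sign function $u$ is constant on subintervals and has average at least $b/2$ on every cell.

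*Complete data.* Given $k$ observations, compute
$$\Gamma(j,\omega)=\frac1{k\ell_j}\sum_{i=1}^k\omega(Z_i)\varphi_j(T_i)$$
for all $\omega\in\Omega_j$ and all $j\ge j_0$ with $Mm_j\le k$, where $M\ge1$ is a constant depending on $\kappa$. There are $O(\log k)$ such levels $j$.

The summands are bounded by 1 and have second moment at most $2\ell_j$. By Bernstein's inequality, $\Gamma(j,\omega)$ deviates from its mean by more than $b/40$ with probability at most $2\exp(-cb^2k\ell_j)$. At the levels considered, $k\ell_j\ge MD_j/51$ and $k\ell_j\ge k^{1/3}$. Since $|\Omega_j|\le2^{D_j}$, for large $M$ all the deviations are at most $b/40$, except on an event of probability $O(1/k)$.

Let the truth be $(j^*,\omega^*,u)$. The mean of $\Gamma(j,\omega)$ is zero for $j\ne j^*$, and it equals $\frac12\int\omega\omega^*u\,dz$ for $j=j^*$. At $(j^*,\omega^*)$ it is at least $b/4$ and exceeds every other mean by at least $b/16$.

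If the largest statistic exceeds $b/8$, report $1+\delta_j\omega\varphi_0$ for its maximizer $(j,\omega)$. Otherwise, or if no level qualifies, report the uniform density on $(1,2]$. Outside the exceptional event, this recovers $(j^*,\omega^*)$ when $Mm_{j^*}\le k$. When $Mm_{j^*}>k$, it reports the uniform density, and then $\delta_{j^*}=O(k^{-a})$. The omitted third term of (2) contributes at most $n_{j^*}^{-a}$ to the loss, both in case (a) and in case (b). The hypothesis of Lemma 6 therefore holds.

*Censored data.* Draw $\omega$ uniformly from $\Omega_j$. Draw the values of $u$ independently with $\Pr(u=1)=1/(1+\kappa)$, so that $Eu=b$. The constraint on cell averages holds with probability tending to one as $B_j\to\infty$, and we condition on it.

Where $u=1$, let $C$ be uniform on $(0,1)$ with probability $1-\kappa$ and equal to $\tau$ otherwise. Where $u=-1$, let $C=\tau$. After averaging over $u$, complete records have subdensity
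$$\frac{2\kappa}{1+\kappa}\{1+\delta_j\omega(z)\varphi_0(t)\},$$
and the law of censored records does not involve $\omega$.

The Kullback–Leibler divergence of this averaged law from its version with $\delta_j=0$ is at most $\delta_j^2$. By Fano's inequality, any procedure based on $n_j$ i.i.d. records from it misidentifies $\omega$ with probability at least
$$1-\frac{n_j\delta_j^2+\log2}{(D_j/8)\log2}>0.6 .$$
For large $B_j$, the error probability in the actual experiment is at least $1/2$.

Wherever $\omega(z)\ne\omega'(z)$, the survival functions at time $3/2$ differ by $\delta_j$, whatever the values of $u$. Members with different $\omega$ are thus at average distance at least $\delta_j/8$ in both losses. Hence $R^\kappa_{n_j}(\mathcal M_j,L)\ge\delta_j/32$. Since $\eta_j=o(\delta_j)$, Lemma 6 and monotonicity in $n$ give the lower bounds. Theorem 3 gives the matching upper bounds. $\square$

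**Proof of Theorem 4(c).** For $j\ge2$, let $I_1,I_2,I_3$ be consecutive intervals of length $1/n_j$ starting at zero. Times that fall in one of these intervals are uniform on it. Consider two equally likely hidden types.

- For the first, $T\in I_1$ or $T=\infty$ with equal probabilities. Also $C\in I_2$ with probability $1-\kappa$, and $C=\tau$ otherwise.
- For the second, $T\in I_3$ or $T=\infty$ with equal probabilities, and $C=\tau$.

Under the averaged law, an event in $I_1$, censoring in $I_2$, an event in $I_3$ and survival to $\tau$ have probabilities $1/4$, $(1-\kappa)/4$, $1/4$ and $(1+\kappa)/4$.

The same record law arises from a homogeneous population with
$$\Pr(T\in I_1)=\frac14,\qquad\Pr(T\in I_3)=\frac3{4(2+\kappa)},\qquad\Pr(T=\infty)=\frac{3(1+\kappa)}{4(2+\kappa)},$$
where $C\in I_2$ with probability $(1-\kappa)/3$ and $C=\tau$ otherwise. Both mechanisms belong to $\mathcal G_\kappa$. On $[1,3]$, the homogeneous survival function differs from that of either type by $(1-\kappa)/\{4(2+\kappa)\}$.

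Let $\mathcal M_j$ contain the homogeneous law and all assignments of types to $B_j$ subintervals. For large $B_j$, the testing bound shows that $R^\kappa_{n_j}(\mathcal M_j,L_I)$ is at least a positive constant depending only on $\kappa$.

With $k$ complete observations, ignore the covariates and use the histogram on $k$ equal bins of $(0,3]$, together with the empirical mass at $\infty$. Its $L_I$-risk on $\mathcal M_j$ is at most $3/(2\sqrt k)+3/k+3/n_j$. Lemma 6 with $a=1/2$ and monotonicity in $n$ complete the proof. $\square$

**Proof of Theorem 2 (Dependence on $\kappa$).** Put $\beta=(8\kappa^2n)^{-1/2}\le1/2$ and $\eta=\kappa\beta^2$. We use densities $1+x(z)\varphi_0(t)$ on $(1,2]$. Censoring before $\tau$, when it occurs, is uniform on $(0,1)$.

Under the first hypothesis there are two hidden types. With probability $\kappa$, $x=\beta$ and there is no censoring. Otherwise, $x=0$ and the record is complete with probability $\kappa$. We condition on the first type covering at most a fraction $2\kappa$ of $[0,1]$. Under the second hypothesis, $x\equiv\beta/(2-\kappa)$ and records are complete with probability $\kappa(2-\kappa)$. Let $\mathcal M$ consist of all these densities, tagged with weight $\eta$.

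With $k$ complete observations, report the identified density if a tag is seen. Otherwise report $1+\hat x\varphi_0$, where $\hat x$ is the sample mean of $\varphi_0(T_i)$, truncated to $[-1/2,1/2]$. Given that there is no tag, $E\int\{\hat x-x(z)\}^2dz\le1/k+2\eta$. Moreover,
$$L_H(1+\hat x\varphi_0,1+x\varphi_0)\le(\hat x-x)^2,\qquad L_H(f_z,f_z^\#)\le2\eta.$$
The risk is therefore at most $e^{-k\eta}(2/k+8\eta)\le5/k$.

With censored data, untagged complete records have the same averaged subdensity $(1-\eta)\kappa(2-\kappa+\beta\varphi_0)$ under both hypotheses. Censored records also have the same averaged law. As $B\to\infty$, the probability of observing any tag is at most $2\kappa\eta n+o(1)=1/4+o(1)$. For large $B$, the two sample laws are thus within total variation distance $1/2$.

The two hypotheses differ in $x$ by at least $\beta/2$ on at least half of $[0,1]$, so their average squared Hellinger distance is at least $c\beta^2$. The testing bound gives $R_n^\kappa(\mathcal M,L_H)\ge c/(\kappa^2n)$. $\square$
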